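# The Price of Domain Diversity: Dimension-Free Risk Bounds for $m$ Factorized Sources Need Marginals of Order $2\cdot3^{m-1}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-grained analyses of domain generalization certify invariance by comparing domains one feature at a time. We determine what such a comparison can guarantee when it is strengthened to $r$ features at a time. We consider additive classifiers and $m$ source domains whose features are independent given the label. The target is arbitrary, except that the label and any $r$ features have the same joint law as in a mixture of the sources. If the weighted source risk is at most $\alpha\le 1/e$, the worst target risk, over all dimensions, is

$$
\Theta_{m,r}\Big((\log(1/\alpha))^{-\lfloor r/(2\cdot3^{m-1})\rfloor}\Big).
$$

A dimension-free guarantee therefore exists exactly when $r\ge2\cdot3^{m-1}$: each additional source triples the required order. The upper bound needs no margin, moment or separation assumption. The lower bound uses a linear classifier and a label determined by an invariant feature. We also give an example in polynomial dimension, with $O(\log^2r)$ equally weighted sources of risk at most $e^{-r}$ and a target, matched to order $r$, of risk at least $0.99$.

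**Keywords:** Domain generalization, Learning theory, Domain invariance, Domain diversity, Bounded indistinguishability

## 1. Introduction

A classifier trained on several source domains may fail on a new domain. Risk bounds account for this through a discrepancy between the target and a reference built from the sources, such as their mixture. Discrepancies between high-dimensional distributions are hard to interpret, so it is attractive to replace them by comparisons of individual features.

Wang et al. (2026) pursue this idea. They classify each latent coordinate as invariant, spuriously invariant or variant according to its marginal distributions. Their risk bound charges nothing for the invariant coordinates, and they use it to argue that invariance and source diversity are complementary.

One-dimensional marginals do not detect changes in dependence, and Section 3.2 shows that this bound fails as stated. The natural repair is to include the label and compare several features at once. We ask how many features must be compared, and how the answer depends on the diversity of the sources.

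Even when every source has conditionally independent features, the answer is exponential in the number of sources. For one, two, three and four sources, a dimension-free guarantee for additive classifiers requires exactly the orders $2$, $6$, $18$ and $54$. In this setting, our contributions are as follows:

- We prove a lower bound on the worst target risk for every order $r$ and every number $m$ of sources. With equal weights, source risks can be arbitrarily small while the target risk approaches or exceeds $1-\lfloor\log_3(3r/2)\rfloor/m$.
- We prove a fine-grained upper bound with the optimal threshold and the optimal rate in the source risk. It also covers approximately matching marginals.
- We show that $O(\log^2r)$ sources defeat order $r$ in dimension $r^{O(1)}$.

Section 2 reviews related work, and Section 3 gives the setup. Section 4 states the matching bounds. Section 5 presents extensions, and Section 6 concludes. The main proofs are in the appendices.

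## 2. Related Work

### 2.1 Generalization Theory

Albuquerque et al. (2019) use mixtures of sources as references for the target, and Sicilia et al. (2023) enlarge this reference set. Both use discrepancies between full distributions. Dong and Ma (2023) study additive regression with one source and matching feature marginals. For $d$ pairwise Gaussian features, they bound the ratio of squared errors by $d$ divided by the smallest eigenvalue of the source correlation matrix. We study classification with several sources and seek bounds independent of $d$.

### 2.2 Bounded Independence

With one source, our condition is bounded independence within each class. Bounded independence fools halfspaces on the uniform cube (Diakonikolas et al., 2010) and under product distributions satisfying regularity conditions (Gopalan et al., 2010). Klivans et al. (2024) use moment matching to certify performance under distribution shift.

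The closest quantitative results are those of Benjamini et al. (2012) and Peled et al. (2011). For fixed $r$ and fixed bias, the largest probability that $d$ bits which are $r$-wise independent all equal one is $\Theta(d^{-\lfloor r/2\rfloor})$. This essentially gives our lower bound for $m=1$. We use their reduction to univariate polynomials, an instance of the duality between moment matching and polynomial majorants (Bazzi, 2009). Our results add the exact dependence on $m$ and an upper bound for all additive scores and all feature distributions.

### 2.3 Mixtures and Bounded Indistinguishability

Two distributions on $d$ bits can agree to order $\Omega(\sqrt d)$ and still be distinguished by OR (Bogdanov et al., 2016), even when both have simple samplers (Bogdanov et al., 2022). We measure simplicity by the number of product components of one distribution and leave the other unrestricted.

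Identifying a mixture of $m$ i.i.d. components among such mixtures requires order $2m-1$ (Rabani et al., 2014). Our threshold shows that controlling an unrestricted distribution can require exponentially higher order. We know of no earlier determination of this threshold for any $m\ge2$.

## 3. Preliminaries

### 3.1 Notations and Setup

The latent space is a product $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_d$ of measurable spaces, so a feature may be a scalar or a block. A domain $D$ is a distribution of $(Y,Z)\in\{-1,1\}\times\mathcal Z$.

A function is *additive* if it has the form $g(z)=\sum_i g_i(z_i)$, with each $g_i$ real and measurable. Affine scores are additive. The risk of a score is

$$
\varepsilon_D(g)=D\big(Yg(Z)\le0\big).
$$

The sources $D_1,\dots,D_m$ have positive weights $\pi_s$ summing to one. Their mixture is $D_\pi=\sum_s\pi_sD_s$, so $\varepsilon_{D_\pi}(g)$ is the weighted source risk. The target is $D_t$. We write $D^I$ for the law of $(Y,(Z_i)_{i\in I})$. Logarithms are natural unless a base is shown.

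### 3.2 The Tri-Space Risk Bound

Theorem 2 of Wang et al. (2026) bounds the target risk by the weighted source risk plus four terms. Three concern the variant and spuriously invariant features, and the fourth compares labeling functions.

Consider the following variant of the example in their Appendix H, using their labels $\{0,1\}$. Let $Y$ be uniform, $I_0=[0,0.1]$ and $I_1=[0.9,1]$. Given $Y$, let $Z$ be uniform on $I_Y\times I_Y$ in every source and on $I_Y\times I_{1-Y}$ in the target.

Both coordinates are invariant under their Definition 1, and $\mathbf 1[z_1>1/2]$ labels every domain. All four additional terms vanish. Under absolute loss, however, $h(z)=z_2$ has source risk $0.05$ and target risk $0.95$. A valid bound thus needs a stronger comparison of domains.

## 4. Main Results

### 4.1 Invariance of Order $r$

**Definition 1 (Order-$r$ Discrepancy).** Let

$$
\Delta_r=\sum_{|I|\le r}\mathrm{TV}(D_t^I,D_\pi^I).
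$$

The target is *$r$-matched* if $\Delta_r=0$.

**Assumption 1 (Factorized Sources).** In each source, the features are independent given the label.

**Remark.** No independence is assumed in the target. Section 5.3 shows that no finite order suffices if Assumption 1 is simply dropped. Factorized sources that agree with each other to order one are identical, so we compare the target with the mixture in order to allow diverse sources.

**Definition 2 (Worst Target Risk).** Let $\Psi_{\pi,r}(\alpha)$ be the supremum of $\varepsilon_{D_t}(g)$ over all dimensions, latent spaces, factorized sources, $r$-matched targets and additive scores with $\varepsilon_{D_\pi}(g)\le\alpha$.

Throughout, we write

$$
\kappa=\left\lfloor\frac{r}{2\cdot3^{m-1}}\right\rfloor .
$$

### 4.2 The Lower Bound on Target Domain Risk

Our examples all have one form.

**Definition 3 (Count Instance).** In every domain, $Y$ is uniform and independent of a vector $b\in\{0,1\}^d$. The features and the score are

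$$
Z=(Y,Yb_1,\dots,Yb_d),\qquad g(z)=\sum_{i=1}^dz_i-\frac{z_0}{2}.
$$

In source $s$, the bits are independent with mean $\lambda_s/d$.

These sources satisfy Assumption 1, and the label equals the invariant feature $Z_0$. The classifier errs exactly when $b=0$.

**Theorem 1.** *Fix $m,r\ge1$, weights $\pi$, and $0<\alpha\le1/e$. Each of the following is achieved by a count instance with an $r$-matched target and every source risk at most $\alpha$.*

1. *$\varepsilon_{D_t}(g)\ge c(\log(1/\alpha))^{-\kappa}$, where $c>0$ depends only on $m$ and $r$.*
2. *$\varepsilon_{D_t}(g)\ge1-\sigma_j-\eta$, for any prescribed $\eta>0$ and integer $0\le j<m$ with $r<2\cdot3^j$. Here $\sigma_j$ is the sum of the $j$ smallest weights.*

The proof is given in Appendix A.

**Remark.** By duality, a risk guarantee for a count instance is a polynomial in $\sum_i b_i$ that majorizes the error event. Suppose degree $k$ is needed for the existing sources, and add a source with a very large mean count $\lambda$. The polynomial has size about $\lambda^k$ there. Since the count fluctuates by $\sqrt\lambda$, each factor $1-x/\lambda$ reduces this size only by a factor $\sqrt\lambda$. Restoring the guarantee takes $2k$ more factors, so the degree triples.

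### 4.3 A Matching Fine-Grained Risk Bound

No configuration of factorized sources has a worse threshold or rate.

**Theorem 2.** *Suppose Assumption 1 holds and $r\ge2\cdot3^{m-1}$. For every additive score $g$ and every target,*

$$
\varepsilon_{D_t}(g)\le C\left[\left(\log\frac{e}{\sum_s\pi_s\varepsilon_{D_s}(g)}\right)^{-\kappa}+\Delta_r\right],
$$

*where $C$ depends only on $m$ and $r$. The first term is read as zero when the source risk is zero.*

The proof is given in Appendix B. It builds a statistic for each source that detects the error event. Such a statistic can be very large under the other sources, so we multiply it by powers of tests between sources. A tournament selects tests that remain bounded below at the point being covered.

Combining the two theorems, with the trivial upper bound of one when $\kappa=0$, gives the rate.

**Corollary 1.** *For all $m,r\ge1$, all weights $\pi$, and $0<\alpha\le1/e$,*

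$$
\Psi_{\pi,r}(\alpha)=\Theta_{m,r}\big((\log(1/\alpha))^{-\kappa}\big).
$$

*For equal weights, we also have $\Psi_{\pi,r}(\alpha)\ge1-\lfloor\log_3(3r/2)\rfloor/m$.*

**Conclusion 1.** Consider bounds for factorized sources and additive scores of the form

$$
\varepsilon_{D_t}(g)\le\varphi\big(\varepsilon_{D_\pi}(g)\big)+\text{terms that vanish on $r$-matched targets},
$$

with $\varphi$ nondecreasing and independent of the dimension.

1. One can have $\varphi(\alpha)\to0$ as $\alpha\to0$ if and only if $r\ge2\cdot3^{m-1}$.
2. The best $\varphi$ has order $(\log(1/\alpha))^{-\kappa}$. No fixed order permits linear, or even polynomial, dependence on the source risk.

## 5. Theoretical Extensions

### 5.1 A Lower Bound in Polynomial Dimension

Theorem 1 separates the sources by successive limits and gives no useful bound on the dimension. With more sources, polynomial dimension suffices.

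**Theorem 3.** *There is an absolute constant $C$ such that, for every $r\ge2$, some count instance has $d\le r^C$, at most $C\log^2r$ distinct and equally weighted sources, every source risk at most $e^{-r}$, and an $r$-matched target of risk at least $0.99$.*

The proof is given in Appendix C. In particular, OR can distinguish a mixture of only $O(\log^2d)$ i.i.d. distributions from a distribution that agrees with it on every $d^{\Omega(1)}$ coordinates.

### 5.2 Other Losses and Multiple Classes

For a sigmoid output, the absolute loss is $(1+e^{Yg(Z)})^{-1}$. Its expectation is the risk of $g$ plus an independent logistic variable. Adding this variable as a feature preserves Assumption 1 and at most doubles $\Delta_r$, so Theorem 2 holds for this loss.

With $k$ classes and one additive score per class, an error means that some incorrect score is at least the correct one. Applying Proposition 1 of Appendix B to each ordered pair of classes gives Theorem 2 with an additional factor $k^2$.

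### 5.3 Discussion: The Roles of the Classifier and of Factorization

Delete $Z_0$ from a count instance. The score $\sum_i z_i$ has the same source risks as before. On the event $b=0$, however, the features now carry no information about the label. Hence *every* classifier has at least half the target risk stated in Theorems 1 and 3. In this variant the label is no longer deterministic.

To see the role of Assumption 1, fix $r$ and apply Theorem 3 at a much larger order $r'$. Regard its mixture as a single source. That source has risk at most $e^{-r'}$, while an $r$-matched target has risk at least $0.99$.

## 6. Conclusion

For additive classifiers and $m$ factorized sources, we have determined the best dimension-free guarantee available from marginals of order $r$, up to constants depending on $m$ and $r$. Adding a source enlarges the family of reference mixtures, but it triples the order at which the target must be compared with them.

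The results have three limitations:

- **Constants.** We have not optimized their dependence on $m$ and $r$. Below the threshold, we do not determine the exact limiting risk.
- **Approximate matching.** The discrepancy $\Delta_r$ has $O(d^r)$ summands. Our optimality claim concerns exact matching.
- **Worst-case scope.** The lower bounds concern what marginals can certify. They do not show that augmentation harms a particular training algorithm.

## Appendix A. Proof of Theorem 1

We begin with the standard reduction to polynomials.

**Lemma 1.** *Let $d\ge r$, $0<\lambda_s<d$ and $\mu=\sum_s\pi_s\mathrm{Bin}(d,\lambda_s/d)$. There is a count instance with source risks at most $e^{-\lambda_s}$ and an $r$-matched target whose risk is*

$$
\min\Big\{\int q\,d\mu:\ \deg q\le r,\ q(0)\ge1,\ q\ge0\text{ on }\{0,\dots,d\}\Big\}.\tag{1}
$$

**Proof.** Source $s$ has risk $(1-\lambda_s/d)^d\le e^{-\lambda_s}$. By linear programming duality, (1) equals the maximum of $\nu(\{0\})$ over distributions $\nu$ on $\{0,\dots,d\}$ with the same first $r$ moments as $\mu$.

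In the target, draw $X$ from a maximizer and choose $b$ uniformly among vectors with $X$ ones. Any $j\le r$ specified bits all equal one with probability $\mathbb E\binom Xj/\binom dj$, which is the same as in the source mixture. Inclusion–exclusion shows that all marginals of $b$ of order at most $r$ agree. Hence the target is $r$-matched. ∎

For a finite positive measure $\mu$ on $\mathbb N=\{0,1,\dots\}$ with finite moments, define

$$
V_k(\mu)=\inf\Big\{\int q\,d\mu:\ \deg q\le k,\ q(0)\ge1,\ q\ge0\text{ on }\mathbb N\Big\}.
$$

This is nonincreasing in $k$. A feasible polynomial of degree at most one is nondecreasing, so

$$
V_0(\mu)=V_1(\mu)=\mu(\mathbb N).\tag{2}
$$

**Lemma 2.** *If $\lambda\ge1$ and $q(\lambda+\sqrt\lambda\,x)=\sum_{j=0}^ka_jx^j$, then*

$$
\max_j|a_j|\le C_k\int|q|\,d\mathrm{Poi}(\lambda).
$$

*Consequently, $V_{2\kappa+1}(\mathrm{Poi}(\lambda))\ge c_\kappa\lambda^{-\kappa}$.*

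**Proof.** If the first claim fails, there is a sequence with $\max_j|a_j|=1$ and integrals tending to zero. Along a subsequence, the coefficients converge and $\lambda$ converges in $[1,\infty]$. The standardized Poisson laws then converge weakly to a standardized Poisson or Gaussian law. By Fatou's lemma, a nonzero polynomial vanishes almost surely under the limit. This is impossible because the limit has infinite support.

Now let $q$ be feasible with degree at most $2\kappa+1$. Nonnegativity on $\mathbb N$ gives $a_{2\kappa+1}\ge0$. Therefore

$$
1\le q(0)=\sum_ja_j(-\sqrt\lambda)^j\le\sum_{j\le2\kappa}|a_j|\lambda^{j/2}\le C\lambda^\kappa\int q\,d\mathrm{Poi}(\lambda).\qquad∎
$$

The next lemma shows that one distant source divides the usable degree by three.

**Lemma 3.** *If $\mu$ has infinite support and finite moments, and $w>0$, then for every integer $R\ge0$,*

$$
\liminf_{\lambda\to\infty}V_R\big(\mu+w\,\mathrm{Poi}(\lambda)\big)\ge V_{\lfloor R/3\rfloor}(\mu).
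$$

**Proof.** Put $k=\lfloor R/3\rfloor+1$, so that $R<3k$. Take a sequence $\lambda\to\infty$ and feasible polynomials $q_\lambda$ whose integrals converge to the left side. These integrals are bounded, because the constant one is feasible.

The map $q\mapsto\int|q|\,d\mu$ is a norm on polynomials of degree less than $3k$. The coefficients of $q_\lambda$ are therefore bounded. Along a subsequence, they converge to those of a polynomial $q$ with $q(0)\ge1$ and $q\ge0$ on $\mathbb N$.

Set $p_\lambda(x)=q_\lambda(\lambda x)$. The bounded coefficients give

$$
|p_\lambda^{(i)}(0)|=O(\lambda^i),\qquad 0\le i<k.
$$

Lemma 2 gives $|q_\lambda^{(j)}(\lambda)|=O(\lambda^{-j/2})$, and hence

$$
|p_\lambda^{(j)}(1)|=O(\lambda^{j/2}),\qquad 0\le j<2k.
$$

All $3k$ of these numbers are $O(\lambda^{k-1/2})$. By Hermite interpolation, they determine $p_\lambda$ through a linear map independent of $\lambda$. Thus every coefficient of $p_\lambda$ is $O(\lambda^{k-1/2})$.

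The coefficient of $x^i$ in $q_\lambda$ is then $O(\lambda^{k-1/2-i})$, which tends to zero for $i\ge k$. So $\deg q\le k-1$, and the left side is at least $\int q\,d\mu\ge V_{k-1}(\mu)$. ∎

**Proof of Theorem 1.** Order the weights decreasingly, and fix $0\le j<m$ and $\eta>0$. Choose $\lambda_1=\log(1/\alpha)<\lambda_2<\dots<\lambda_{m-j}$. Write $\mu_s=\sum_{u\le s}\pi_u\mathrm{Poi}(\lambda_u)$.

For $s=m-j+1,\dots,m$ in turn, apply Lemma 3 with $R=\lfloor r/3^{m-s}\rfloor$ and choose $\lambda_s>\lambda_{s-1}$ large enough. This gives

$$
V_r(\mu_m)\ge V_{\lfloor r/3^j\rfloor}(\mu_{m-j})-\eta/2.\tag{3}
$$

Keep these rates fixed and let $d\to\infty$. Let $q_d$ attain (1), with value $v_d\le1$. The binomial mixture masses converge pointwise to the positive masses of $\mu_m$. Hence $q_d(0),\dots,q_d(r)$ are bounded, and so are the coefficients of $q_d$. Every subsequential limit is feasible on $\mathbb N$. Fatou's lemma gives $\liminf_d v_d\ge V_r(\mu_m)$.

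For large $d$, Lemma 1 therefore gives source risks at most $\alpha$ and target risk at least

$$
V_{\lfloor r/3^j\rfloor}(\mu_{m-j})-\eta.
$$

If $r<2\cdot3^j$, this equals $1-\sigma_j-\eta$ by (2), which proves part 2.

For part 1, take $j=m-1$. Then $\lfloor r/3^j\rfloor\le2\kappa+1$ and $\pi_1\ge1/m$. Apply Lemma 2 and take $\eta=c_\kappa\lambda_1^{-\kappa}/(2m)$. ∎

## Appendix B. Proof of Theorem 2

Since $\Delta_r$ is nondecreasing in $r$, we may assume $r=2\kappa3^{m-1}$ with $\kappa\ge1$. The symbol $\lesssim$ hides constants depending only on $m$ and $\kappa$.

**Proposition 1.** *Let $P_1,\dots,P_m$ be product distributions on $\mathcal Z$, and let $w_s\ge0$ satisfy $\sum_sw_s\le1$. Let $A=\{g\ge0\}$ with $g$ additive, and suppose $\sum_sw_sP_s(A)\le\alpha$, where $0<\alpha\le1$. There is a function $M=\sum_{|I|\le r}M_I(z_I)$ such that*

$$
M\ge\mathbf 1_A\ \text{everywhere},\qquad \sup|M_I|\lesssim1,\qquad \sum_sw_s\mathbb E_{P_s}M\lesssim(\log(e/\alpha))^{-\kappa}.
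$$

To deduce Theorem 2, apply the proposition for each label $y$, with $A=\{-yg\ge0\}$, $P_s=D_s(\cdot\mid Y=y)$ and $w_s=\pi_sD_s(Y=y)$. If $w_s=0$, use any product distribution. Any positive $\alpha\in[\varepsilon_{D_\pi}(g),1]$ is admissible. The resulting function of $(y,z)$ majorizes the loss, and its expectations under $D_t$ and $D_\pi$ differ by at most $C\Delta_r$. Letting $\alpha$ decrease to the source risk proves the theorem.

We prove the proposition in four steps.

### (1) Detecting the error event for one source

We use a capped form of Cramér's exponential tilting. Truncated exponential moments have been used for related quantile estimates by Klass and Nowicki (2007).

**Lemma 4.** *Let $L$ exceed a sufficiently large absolute constant, and let $P$ be a product distribution with $P(A)\le e^{-L}$. There are additive functions $F=\sum_iF_i$ and $N=\sum_iN_i$, with $N_i\in\{0,1\}$, such that $A\subseteq\{F\ge1\}\cup\{N\ge1\}$ and*

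$$
\mathbb E_PF=0,\qquad |F_i|\le\frac{16}{\sqrt L},\qquad \sum_i\mathbb E_PF_i^2\le\frac{32}{L},\qquad \mathbb E_PN\le Le^{-\sqrt L}.
$$

**Proof.** Append $\lceil L\rceil$ independent fair bits, and add $\delta>0$ times their sum to $g$. Let $A'$ be the event that the new score is nonnegative. It contains $A$ for every value of the bits. For small $\delta$, continuity of probability gives $P(A')\le2e^{-L}$. Until the last paragraph, we work on this enlarged space.

Put $K=e^{\sqrt L}$. For $\eta\ge0$, define

$$
\ell_i=\min\{K,e^{\eta g_i-a_i(\eta)}\},
$$

where $a_i(\eta)$ is chosen so that $\mathbb E_P\ell_i=1$. This expectation is jointly continuous in $(\eta,a_i)$. As $a_i$ increases, it decreases from $K$ to zero, strictly wherever it is below $K$. Thus $a_i(\eta)$ exists, is unique and is continuous.

Let $\psi(x)=x\log x-x+1$. The sum $\sum_i\mathbb E_P\psi(\ell_i)$ is continuous in $\eta$ and vanishes at zero. Its terms are nonnegative, and the term of each appended bit tends to $\log2$ as $\eta\to\infty$. We can therefore fix $\eta$ with

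$$
\sum_i\mathbb E_P\psi(\ell_i)=L/4.\tag{4}
$$

Let $\Lambda=\sum_i\log\ell_i$, and let $\nu$ be the product distribution with $d\nu=e^\Lambda dP$. Then $\mathbb E_\nu\Lambda=\mathrm{KL}(\nu\|P)=L/4$.

The identity $\psi(e^u)=\int_0^uve^v\,dv$ gives $x\log^2x\le(2+\log K)\psi(x)$ for $0<x\le K$. Hence $\mathrm{Var}_\nu\Lambda\le(2+\sqrt L)L/4$. By Chebyshev's inequality, the event $B=\{\Lambda\ge L/8\}$ has $\nu(B)\ge1/2$. Data processing now gives

$$
L/4\ge\tfrac12\log(1/P(B))-\log2.
$$

Thus $P(B)\ge e^{-L/2}/4>P(A')$, and there is a point $x\in B\setminus A'$.

Set $N_i=\mathbf 1[\ell_i=K]$. If $z\in A'$ and $N(z)=0$, then

$$
\Lambda(z)=\eta g(z)-\sum_ia_i\ge\eta g(x)-\sum_ia_i\ge\Lambda(x)\ge L/8.\tag{5}
$$

Define $f(t)=t-1$ for $t\le1$ and $f(t)=\log t$ for $t\ge1$. Then $\log t\le f(t)\le t-1$ and $f(t)^2\le2\psi(t)$. Put

$$
F_i=\frac8L\big(f(\ell_i)-\mathbb E_Pf(\ell_i)\big).
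$$

Since $\mathbb E_Pf(\ell_i)\le0$, (5) implies $F(z)\ge1$. The bounds on $F_i$ follow from (4) and $-1\le f(\ell_i)\le\sqrt L$. The bound on $N$ follows from (4) and $\psi(K)\ge K$.

Finally, set the appended bits to zero. Their terms $F_i$ are then nonpositive. Their terms $N_i$ vanish because $\ell_i\le2<K$. Deleting these terms preserves all the claims. ∎

### (2) Comparing sources

Let $p_{s,i}$ be the density of the $i$th marginal of $P_s$ with respect to a common dominating measure. Define

$$
H_{uv}=\sum_i\int(\sqrt{p_{u,i}}-\sqrt{p_{v,i}})^2.
$$

Its square root is a pseudometric, so

$$
H_{uv}\le2H_{su}+2H_{sv}.\tag{6}
$$

Write $\mathbb E_v$ for expectation under $P_v$, and $\|\cdot\|_v$ for the norm of $L^r(P_v)$.

**Lemma 5.** *If $G=\sum_iG_i$ is additive, $|G_i|\le\beta$ and $\sum_i\mathbb E_uG_i^2\le\sigma^2$, then*

$$
\|G-\mathbb E_uG\|_v\lesssim\sigma(1+\sqrt{H_{uv}})+\beta(1+H_{uv}).
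$$

**Proof.** The inequality $p_v\le2p_u+2(\sqrt{p_v}-\sqrt{p_u})^2$ gives

$$
\tilde\sigma^2:=\sum_i\mathbb E_vG_i^2\le2\sigma^2+2\beta^2H_{uv}.
$$

Factoring $p_v-p_u$ and applying Cauchy–Schwarz gives $|\mathbb E_vG-\mathbb E_uG|\le\sqrt{H_{uv}}(\sigma+\tilde\sigma)$.

By Rosenthal's inequality (Rosenthal, 1970), a sum of independent centered variables bounded by $2\beta$, with total variance at most $\tilde\sigma^2$, has $L^r$ norm at most $C_r(\tilde\sigma+\beta)$. Apply this to $G-\mathbb E_vG$ and combine the estimates. ∎

Put $L=\frac12\log(1/\alpha)$. For bounded $L$, the function $M=1$ proves Proposition 1, so assume that $L$ is large.

If $P_s(A)\le e^{-L}$, take $F_s,N_s$ from Lemma 4. Otherwise $w_s\le e^{-L}$, and we set $N_s\equiv1$ and $F_s\equiv0$. In both cases, $N_s$ takes nonnegative integer values, and every $z\in A$ has $N_s(z)\ge1$ or $F_s(z)\ge1$. Lemma 5 gives

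$$
\|F_s\|_v\lesssim L^{-1/2}(1+H_{sv}),\qquad \|N_s\|_v\lesssim1+H_{sv}.\tag{7}
$$

A sum $N$ of independent indicators with mean at most one satisfies $\mathbb EN^r\lesssim\mathbb EN$, as one sees by expanding the power. So in both cases,

$$
w_s\|N_s\|_s\lesssim L^{-r-\kappa}.\tag{8}
$$

Next we construct tests between sources. If $H_{ab}>1$, put

$$
t_i=\frac{p_{b,i}-p_{a,i}}{p_{b,i}+p_{a,i}},\qquad
\Gamma_{ab}=\sum_i\int\frac{(p_{b,i}-p_{a,i})^2}{p_{b,i}+p_{a,i}},\qquad
T_{ab}=\frac{\sum_i(t_i-\mathbb E_at_i)}{\Gamma_{ab}},
$$

with $0/0=0$. Since $\sum_i(\mathbb E_bt_i-\mathbb E_at_i)=\Gamma_{ab}$, we have $T_{ab}+T_{ba}=1$ everywhere. Also $|t_i|\le1$, $\Gamma_{ab}\ge H_{ab}$ and $\sum_i\mathbb E_at_i^2\le\Gamma_{ab}$. Lemma 5, with $\beta=2/H_{ab}$ and $\sigma^2=1/H_{ab}$, gives

$$
\|T_{ab}\|_a\lesssim H_{ab}^{-1/2},\qquad \|T_{ab}\|_v\lesssim1+H_{av}/H_{ab}.\tag{9}
$$

### (3) Cancelling growth under distant sources

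For a product $G$ of additive functions, let $[G]_v$ denote the product of the norms $\|\cdot\|_v$ of its factors, counted with multiplicity. If there are at most $r$ factors, Hölder's inequality gives $\mathbb E_v|G|\le[G]_v$.

**Lemma 6.** *Fix a source $s$, an integer $1\le n\le r$ and a set $U$ of sources. Suppose each $u\in U$ has a number $\theta_u\ge\max\{1,H_{su}\}$ and a test $T_u=T_{ub}$ with $H_{ub}\ge\theta_u$. List $U$ as $u_1,u_2,\dots$ in nondecreasing order of $\theta_u$, and put*

$$
W=\prod_{j=1}^{|U|}T_{u_j}^{\,2n3^{j-1}}.
$$

*Then $W$ is nonnegative and has $n(3^{|U|}-1)$ factors. Each factor has $\|\cdot\|_v\lesssim1+H_{sv}$ for every $v$. For $v\in U$, we have $[W]_v\lesssim\theta_v^{-n}$.*

**Proof.** The exponents are even and have the stated sum. By (6) and (9), $\|T_u\|_v\lesssim1+H_{sv}/\theta_u$.

Let $v=u_j$. The factors with index below $j$ have norm $\lesssim\theta_v$ and total multiplicity $n(3^{j-1}-1)$. Those with index above $j$ have norm $\lesssim1$. By (9), the factors with index $j$ contribute $\lesssim\theta_v^{-n3^{j-1}}$. Multiplying gives the last claim. ∎

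### (4) Covering the error event

We adapt the tournament of Le Cam (1973) and Birgé (2006). Fix $z\in A$. For each source $a$, let $\rho_a$ be the largest of the following numbers:

- the number $1$;
- each $H_{ab}>1$ for which $T_{ab}(z)\ge1/2$;
- the number $L$, if $N_a(z)\ge1$.

Because $T_{ab}+T_{ba}=1$, we have $\max\{\rho_a,\rho_b\}\ge H_{ab}$ for every pair. Choose $s$ minimizing $\rho_s$. Then

$$
\rho_u\ge\max\{\rho_s,H_{su}\}\quad\text{for every }u.\tag{10}
$$

We construct a nonnegative product $GW$ of at most $r$ additive factors such that

$$
(GW)(z)\ge2^{-r},\qquad w_v[GW]_v\lesssim L^{-\kappa}\quad\text{for every }v.\tag{11}
$$

**Case 1: $N_s(z)=0$.** Here $F_s(z)\ge1$. Define

$$
J=\{u:1<H_{su}\le L,\ N_u(z)\ge1\},\qquad U=\{u:H_{su}>1\}\setminus J.
$$

For $u\in U$, set $\theta_u=H_{su}$. By (10), $\rho_u\ge\theta_u>1$, and either $N_u(z)=0$ or $\rho_u>L$. Thus $\rho_u$ is attained by a test $T_u=T_{ub}$ with $H_{ub}\ge\theta_u$ and $T_u(z)\ge1/2$.

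Take $W$ from Lemma 6 with $n=2\kappa3^{|J|}$, and put

$$
G=F_s^{2\kappa}\prod_{u\in J}(N_uF_s^2).
$$

This has $2\kappa+3|J|\le n$ factors. Since $s\notin J\cup U$, the product $GW$ has at most $n3^{|U|}\le r$ factors. It is nonnegative everywhere and at least $2^{-r}$ at $z$.

For $u\in J$, (6) and (7) give $\|N_u\|_v\lesssim L(1+H_{sv})$. The accompanying $F_s^2$ cancels the factor $L$, so

$$
[G]_v\lesssim L^{-\kappa}(1+H_{sv})^n.
$$

Together with Lemma 6, this proves (11) when $H_{sv}\le1$ or $v\in U$.

If $v\in J$, then (6), (7) and Lemma 6 show that every factor of $GW$ has norm $\lesssim L$. One of the factors is $N_v$, so (8) proves (11).

**Case 2: $N_s(z)\ge1$.** Here $\rho_s\ge L$. Define

$$
J=\{u:H_{su}\le L,\ N_u(z)\ge1\},
$$

which contains $s$, and let $U$ be its complement. For $u\in U$, set $\theta_u=\max\{L,H_{su}\}$. Again $\rho_u\ge\theta_u$, and either $N_u(z)=0$ or $\rho_u>L$. So there is a test $T_u=T_{ub}$ with $H_{ub}\ge\theta_u$ and $T_u(z)\ge1/2$.

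Take $W$ from Lemma 6 with $n=2\kappa3^{|J|-1}$, and put $G=\prod_{u\in J}N_u$. Since $n\ge|J|+\kappa$, the product $GW$ has at most $n3^{|U|}=r$ factors. It is nonnegative everywhere and at least $2^{-r}$ at $z$.

For $v\in U$, each factor of $G$ has norm $\lesssim\theta_v$, and therefore

$$
[GW]_v\lesssim\theta_v^{|J|-n}\le L^{-\kappa}.
$$

For $v\in J$, every factor has norm $\lesssim L$, and (8) applies as before. This proves (11).

**Completion of the proof.** The product $GW$ is determined by the case, $s$, $J$, the ordered set $U$, and one index $b$ for each $u\in U$. As $z$ varies, the number of distinct products is thus bounded in terms of $m$. Let $M$ be $2^r$ times their sum. By (11), $M\ge\mathbf 1_A$ and $\sum_vw_v\mathbb E_vM\lesssim L^{-\kappa}$.

Every summand of every additive factor is bounded by an absolute constant. When a product is expanded, at most $r^r$ terms involve exactly a given set $I$ of coordinates. Hence $\sup|M_I|\lesssim1$. This proves Proposition 1 and Theorem 2. ∎

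## Appendix C. Proof of Theorem 3

### (1) Construction

Let $\tau=\lceil20\log(10r)\rceil$, and let $\rho_0$ be a power of two in $[r^{C_0},2r^{C_0})$. Set

$$
\rho_t=16^t\rho_0\quad(0\le t\le\tau),\qquad d=4\rho_\tau.
$$

Let $n$ be a power of two in $[\log_2d,2\log_2d)$. Put $m'=n(\tau+1)$ and $B=1600m'\sqrt d$.

We have $d\le64(10r)^{56}\rho_0$. A sufficiently large absolute constant $C_0$ therefore ensures, for all $r\ge2$, that

$$
\rho_0\ge8r^2n,\qquad 4e^{21}Br/\rho_0\le1/200.\tag{12}
$$

Use $m'$ sources with the integer mean counts $\rho_t(1+j/n)$, where $0\le t\le\tau$ and $0\le j<n$. Use another $199m'$ sources with distinct mean counts in $[r,2r]$. Give all sources equal weight. The dimension, the number of sources and the source risks are as claimed.

Let $\mu$ be the resulting binomial mixture, and let $q$ attain (1), so that $\int q\,d\mu\le1$. By Lemma 1, it suffices to prove $\int q\,d\mu\ge0.99$.

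### (2) Bounds near the large means

Let $a$ be one of the first $m'$ means. It is a mode of $\mathrm{Bin}(d,a/d)$. By Chebyshev's inequality, at most $3\sqrt d$ integers carry probability at least $3/4$, so the mass at $a$ is at least $1/(4\sqrt d)$.

Since $a\le d/2$, for $0\le i<2r$ the ratio of the masses at $a+i$ and $a$ is

$$
\prod_{l=0}^{i-1}\frac{1-l/(d-a)}{1+(l+1)/a}\ge1-\frac{i^2}{a}\ge\frac12.
$$

Thus $\mu(\{a+i\})\ge1/B$, and

$$
0\le q(a+i)\le B.\tag{13}
$$

### (3) Interpolation at one scale

Write $Q(\rho)=\max\{|q(z)|:z\in\mathbb C,\ |z|\le\rho\}$. Fix $\rho=\rho_t$ and a power of two $N\le2r$. Set $n'=\min\{n,N\}$ and $k=N/n'$. Interpolate $q$ at the $N$ nodes

$$
\rho(1+j/n')+i,\qquad 0\le j<n',\quad 0\le i<k.
$$

They lie in $[\rho,2\rho)$ and satisfy (13).

Nodes with the same $j$ are at least one apart. By (12), nodes with indices $j\ne j'$ are at least $|j-j'|\rho/(2n')$ apart. The product of the distances from one node to all the others is therefore at least

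$$
\left[\left(\frac{\rho}{2n'}\right)^{n'-1}j!\,(n'-1-j)!\right]^k\ge\left(\frac{\rho}{4e}\right)^{N-k}.
$$

Here we used $j!(n'-1-j)!\ge(n'-1)!/2^{n'-1}\ge(n'/(2e))^{n'-1}$.

On $|z|\le\rho$, each Lagrange basis polynomial thus has modulus at most $(12e)^N\rho^{k-1}$. Also $\rho^{k-1}\le2^N$, because either $k=1$ or $n'=n\ge\log_2\rho$. The interpolant is consequently bounded by $N(24e)^NB\le e^{5N}B$.

Let $\omega$ be the monic polynomial vanishing at the nodes. By Hermite's remainder formula, the interpolation error is

$$
\frac1{2\pi \mathrm i}\oint_{|\zeta|=16\rho}\frac{\omega(z)\,q(\zeta)}{\omega(\zeta)(\zeta-z)}\,d\zeta.
$$

Its modulus is at most $\frac{16}{15}(3/14)^NQ(16\rho)$. Hence

$$
Q(\rho)\le e^{5N}B+e^{-N}Q(16\rho),\tag{14}
$$

and the second term can be omitted when $N>r$.

### (4) Descent through the scales

Taking $r<N\le2r$ gives $Q(\rho_\tau)\le e^{10r}B$.

Suppose $Q(\rho_{t+1})\le e^XB$, where $21\le X\le12r$. Choose a power of two $N\in(X/12,X/6]$. Then (14) gives

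$$
Q(\rho_t)\le2e^{11X/12}B\le e^{0.95X}B.
$$

By induction,

$$
Q(\rho_t)\le B\exp\big(\max\{21,\ 10r\cdot0.95^{\tau-t}\}\big).
$$

Our choice of $\tau$ yields $Q(\rho_0)\le e^{21}B$.

Apply the Schwarz lemma to $q-q(0)$. Since $q(0)\ge1$, we obtain

$$
q(x)\ge1-2e^{21}Bx/\rho_0\qquad(0\le x\le\rho_0).
$$

This also holds for integers $\rho_0<x\le d$, where the right side is negative and $q(x)\ge0$.

By (12), the expectation of $q$ is at least $199/200$ under every source with mean count at most $2r$. These sources have total weight $199/200$, and $q$ is nonnegative under the others. Therefore

$$
\int q\,d\mu\ge(199/200)^2>0.99.\qquad∎
$$
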